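# The Full Spectrum of the Gibbs Sampler for Convex Perturbations of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian potential is perturbed by convex functions of separate blocks of coordinates, with no restriction on their size or smoothness. When one block of a two-block Gibbs sampler is perturbed, the Markov operator is dominated by a unitary copy of the Gaussian operator, so no eigenvalue increases. This covers the proximal sampler for strongly log-concave targets and probit data augmentation with a proper Gaussian prior. When both blocks are perturbed, the product of the $k$ largest eigenvalues is at most its Gaussian value for every $k$, which gives sharp bounds on the traces of all powers. For the random sweep over single coordinates, every min–max value of the generator is at least half its Gaussian value. The main tool is an inequality for strongly log-concave measures: the Dirichlet form dominates the degree operator of the orthogonal polynomials.

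*Key words and phrases.* Gibbs sampler, eigenvalue comparison, orthogonal polynomials, log-concave measures.

## 1. Introduction

The second eigenvalue of a reversible Markov chain gives its asymptotic rate of convergence. The rest of the spectrum determines how many slow modes there are and how far the chain is from equilibrium after a given number of steps. For Gibbs samplers the whole spectrum is known mainly when the eigenfunctions are polynomials, as for Gaussians and the conjugate families of Diaconis, Khare and Saloff-Coste (2008). Truncating a coordinate or adding a nonquadratic penalty generally destroys this structure.

Amit (1996) used Hermite polynomials to find the exact gap of the random sweep for a Gaussian. He then asked what a perturbation does to the rate. For the two-block sampler, with $\chi(g_1(x^{(1)})+g_2(x^{(2)}))$ added to the potential, he differentiated the second eigenvalue at $\chi=0$ and found that convex $g_1,g_2$ lower it to first order.

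For the second eigenvalue, the comparison with the Gaussian is now known at every $\chi\ge0$. It follows from the entropy contraction theorem of Ascolani, Lavenant and Zanella (2024), and for the proximal sampler from Chen, Chewi, Salim and Wibisono (2022). These results do not separate the second eigenvalue from those below it. Even summability of the eigenvalues has been studied model by model. For probit regression, Chakraborty and Khare (2017) proved it under restrictions on the design and the prior.

For Langevin diffusions more is known. Milman (2018) compared every eigenvalue with its Gaussian counterpart, using the contraction of Caffarelli (2000). That map mixes the blocks, so it does not relate one Gibbs sampler to another.

This paper replaces the transport map by Gram–Schmidt orthogonalization. Let $\mu\propto e^{-V}$ with $V(x)-|x|^2/2$ convex, and let $\Pi_k$ project $L_2(\mu)$ onto the orthogonal polynomials of degree $k$. A special case of Section 2 is
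$$
\int|\nabla f|^2\,d\mu\ \ge\ \sum_{k\ge1}k\,\|\Pi_kf\|^2. \tag{1}
$$
For the standard Gaussian this is an identity. Replacing each coefficient $k$ by 1 gives the usual Poincaré inequality, and the min–max principle gives Milman's comparison. Theorem 1 is a stronger, discrete-time form of (1).

The consequences for the Gibbs sampler are as follows. Write $\Gamma_1\ge\Gamma_2\ge\cdots$ for the eigenvalues of the perturbed two-block sampler and $\Gamma_j^0$ for those of the Gaussian one.

- If one block has a convex perturbation and the other has none, then $\Gamma_j\le\Gamma_j^0$ for all $j$. A concave perturbation with finite moments reverses the inequality (Theorem 2).
- If both blocks have convex perturbations, then $\Gamma_1\cdots\Gamma_k\le\Gamma_1^0\cdots\Gamma_k^0$ for all $k$ (Theorem 3).
- For the random sweep with convex perturbations of single coordinates, every relaxation time is at most twice the corresponding Gaussian one (Theorem 4).

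I have not proved $\Gamma_j\le\Gamma_j^0$ for all $j$ when both blocks are perturbed. In that case the individual bounds obtained are $\Gamma_j\le(\Gamma_j^0)^{1/2}$ for all $j$, and $\Gamma_j\le\Gamma_j^0$ for an explicit initial range of $j$.

The closest method is that of Klartag and Putterman (2023), who studied conditional expectations along Gaussian convolution of a log-concave measure. Identity (4) below is their computation in Ornstein–Uhlenbeck form. The same flow appears in Kim and Milman (2012). Here it is continued to complex time and combined with the polynomial filtration. The pattern of deducing a sharp bound from convexity and behavior at infinity is borrowed from Berndtsson and Lempert (2016). To my knowledge, (1) and Theorem 1 are new.

## 2. A comparison theorem for polynomial expansions

Throughout, convex functions are lower semicontinuous, take values in $(-\infty,\infty]$ and are finite on some open set. Hard constraints are therefore allowed. Concave functions are assumed finite. We use Prékopa's theorem that marginals of log-concave functions are log-concave. The same statement for log-convex functions follows from Hölder's inequality.

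***Gaussian case.*** Let $\gamma$ be the standard normal distribution on $R^d$. Fix $a\in(0,\infty)^d$, and put $A=\operatorname{diag}(a)$ and $|\xi|_a^2=\sum a_i\xi_i^2$. Let $Z_t$ be the Ornstein–Uhlenbeck process with generator
$$
\mathscr L=\sum_i a_i(\partial_i^2-x_i\partial_i),
$$
and let $T_t$ be its semigroup. The Hermite polynomials satisfy $T_t\mathscr H_\alpha=e^{-t\,a\cdot\alpha}\mathscr H_\alpha$.

Call $a\cdot\alpha$ the *degree* of $x^\alpha$. List these numbers, with multiplicity, as
$$
0=\omega_1<\omega_2\le\omega_3\le\cdots.
$$
Let $\mathscr P_{<\omega}$ and $\mathscr P_{\le\omega}$ be the polynomials of degree less than $\omega$ and at most $\omega$. These spaces are finite dimensional, and $T_t$ is invertible on each of them.

***Perturbations.*** Let $\mu=h\gamma$, $h=e^{-g}$, be a probability measure with all moments finite. Let $\Pi_\omega$ be the orthogonal projection in $L_2(\mu)$ onto $\mathscr P_{\le\omega}\ominus\mathscr P_{<\omega}$, and define the *degree operator*
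$$
N=\sum_\omega\omega\,\Pi_\omega .
$$
Its eigenvalues are the $\omega_j$, whatever $g$ is. If $g$ is convex, then $\mu$ has Gaussian tails, polynomials are dense in $L_2(\mu)$, and $N$ is self-adjoint. We write $e^{-tN}=\sum e^{-t\omega}\Pi_\omega$ in all cases.

If $Z_0$ has distribution $\mu$, then $Z_t$ has distribution $\mu_t=h_t\gamma$, where $h_t=T_th=e^{-g_t}$. Convexity or concavity of $g$ is inherited by $g_t$. Write $\|\cdot\|_t$ for the norm of $L_2(\mu_t)$, and set
$$
R_tf=E[f(Z_0)\mid Z_t=\cdot\,]=\frac{T_t(hf)}{T_th}.
$$
This is a contraction from $L_2(\mu)$ to $L_2(\mu_t)$, and its adjoint is $T_t$.

**THEOREM 1.** *If $g$ is convex, then for all $t>0$ and $f\in L_2(\mu)$,*
$$
\|R_tf\|_t^2\ \le\ \sum_\omega e^{-2t\omega}\|\Pi_\omega f\|_0^2. \tag{2}
$$
*If $g$ is concave and $\mu$ has all moments finite, the reverse inequality holds.*

Call $g$ *regular* if it is smooth and its derivatives of each order $\ge1$ are bounded. We prove the theorem for regular $g$. The Appendix justifies the differentiations and then removes this assumption. Put
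$$
D_t=-\mathscr L+(A\nabla g_t)\cdot\nabla,\qquad
K_t(f)=\int\langle A\nabla f,\ \nabla^2g_t\,A\nabla f\rangle\,d\mu_t .
$$
The operator $D_t$ is symmetric in $L_2(\mu_t)$, and $\langle f,D_tf\rangle_t=\int|\nabla f|_a^2\,d\mu_t$.

**LEMMA 1.** *Let $g$ be regular and let $f$ be a polynomial. Put $f_t=R_tf$ and $p_t=T_{-t}f$. Then*
$$
\frac d{dt}\|f_t\|_t^2=-2\langle f_t,D_tf_t\rangle_t,\qquad
\frac d{dt}\|p_t\|_t^2=2\langle p_t,D_tp_t\rangle_t, \tag{3}
$$
$$
\frac{d^2}{dt^2}\|f_t\|_t^2=4\|D_tf_t\|_t^2+4K_t(f_t), \tag{4}
$$
$$
\frac{d^2}{dt^2}\|p_t\|_t^2=4\|D_tp_t\|_t^2-4K_t(p_t). \tag{5}
$$

PROOF. It suffices to consider real $f$. For $s=0,1,2$ let $\mathscr L_s=\mathscr L-s(A\nabla g_t)\cdot\nabla$. Direct differentiation gives
$$
\mathscr L_s(u^2)-2u\mathscr L_su=2|\nabla u|_a^2,
$$
$$
\mathscr L_s|\nabla u|_a^2-2(A\nabla u)\cdot\nabla\mathscr L_su
=2B(u)+2s\langle A\nabla u,\nabla^2g_t\,A\nabla u\rangle,
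$$
where $B(u)=\sum_{i,j}a_ia_j(\partial_{ij}u)^2+|A\nabla u|^2$. Since $\mathscr L_1=-D_t$, integrating the second identity with $s=1$ yields
$$
\|D_tu\|_t^2=\int B(u)\,d\mu_t+K_t(u). \tag{6}
$$

We have $\partial_th_t=\mathscr Lh_t$ and $\mathscr L_0+\mathscr L_2=2\mathscr L_1$. Hence, for a time-dependent function $\psi$,
$$
\frac d{dt}\int\psi\,d\mu_t=\int(\partial_t+\mathscr L_0)\psi\,d\mu_t=\int(\partial_t-\mathscr L_2)\psi\,d\mu_t .
$$
Also $\partial_tf_t=\mathscr L_2f_t$ and $\partial_tp_t=-\mathscr L_0p_t$. Taking $\psi=f_t^2$ and $\psi=p_t^2$ proves (3). Taking $\psi=|\nabla f_t|_a^2$ and $\psi=|\nabla p_t|_a^2$ shows that the two second derivatives are
$$
4\int B(f_t)\,d\mu_t+8K_t(f_t)\qquad\text{and}\qquad4\int B(p_t)\,d\mu_t .
$$
Now apply (6). □

For large $t$, the map $R_t$ detects the degree of an orthogonal polynomial.

**LEMMA 2.** *Let $g$ be regular, and let $f$ be a polynomial orthogonal to $\mathscr P_{<\omega}$ in $L_2(\mu)$. Then $\|R_tf\|_t\le Ce^{-\omega t}$, with $C$ independent of $t$.*

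PROOF. The function $hf$ lies in $L_2(\gamma)$, and its Hermite coefficients of degree less than $\omega$ vanish. By Nelson's hypercontractivity theorem there is $t_0$ such that $T_{t_0}$ is a contraction from $L_2(\gamma)$ to $L_4(\gamma)$. For $t\ge t_0$,
$$
\|R_tf\|_t^2=\int\frac{|T_t(hf)|^2}{T_th}\,d\gamma
\le\|T_t(hf)\|_{L_4(\gamma)}^2\,\|1/T_th\|_{L_2(\gamma)}
\le e^{-2\omega(t-t_0)}\|hf\|_{L_2(\gamma)}^2\,\|1/h\|_{L_2(\gamma)} .
$$
The last step also uses Jensen's inequality $1/T_th\le T_t(1/h)$. The right side is finite because $g$ is Lipschitz. For $t\le t_0$ use $\|R_tf\|_t\le\|f\|_0$. □

PROOF OF THEOREM 1 FOR REGULAR $g$. Let $g$ be convex and let $f$ be a polynomial. For complex $z$ with $t=\operatorname{Re}z\ge0$, put
$$
F(z)=e^{zN}f=\sum_\omega e^{z\omega}\Pi_\omega f,\qquad U(z)=\|R_tF(z)\|_t^2 .
$$
The sum is finite, so $F$ is an entire function with values in a finite dimensional space of polynomials. The operator $N$ is always that of $\mu$, and does not depend on $t$.

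Let $M_t$ be the Hermitian form $M_t(u,v)=\langle R_tu,R_tv\rangle_t$ on that space. Denote $t$-derivatives by dots. Since $F$ is holomorphic,
$$
\tfrac14\Delta U=\tfrac14\ddot M_t(F,F)+\operatorname{Re}\dot M_t(F,F')+M_t(F',F').
$$
By (3), (4) and polarization, the right side equals
$$
\|D_tR_tF-R_tF'\|_t^2+K_t(R_tF).
$$
This is nonnegative because $g_t$ is convex. Thus $U$ is subharmonic in the right half-plane and continuous up to its boundary.

Lemma 2, applied to each $\Pi_\omega f$, shows that $U$ is bounded. On the imaginary axis $e^{zN}$ is unitary, so $U=\|f\|_0^2$ there. By the Phragmén–Lindelöf principle, $U\le\|f\|_0^2$ throughout the half-plane. In particular,
$$
\|R_te^{tN}f\|_t\le\|f\|_0 .
$$
Replacing $f$ by $e^{-tN}f$ gives (2) for polynomials, and hence for all $f\in L_2(\mu)$.

Now let $g$ be concave. For a polynomial $p$ put $F(z)=e^{-zN}p$ and $U(z)=\|T_{-t}F(z)\|_t^2$. By (3) and (5),
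$$
\tfrac14\Delta U=\|D_tT_{-t}F+T_{-t}F'\|_t^2-K_t(T_{-t}F)\ge0 .
$$
On $\mathscr P_{\le\omega}$ the operator $T_{-t}$ has norm $O(e^{\omega t})$, and each moment of $\mu_t$ is bounded in $t$. So $U$ is again bounded, and
$$
\|T_{-t}e^{-tN}p\|_t\le\|p\|_0. \tag{7}
$$
Put $q=T_{-t}e^{-tN}p$. For $f\in L_2(\mu)$,
$$
\langle e^{-tN}f,p\rangle_0=\langle f,T_tq\rangle_0=\langle R_tf,q\rangle_t\le\|R_tf\|_t\,\|p\|_0 .
$$
The supremum over polynomials $p$ of norm 1 gives the reverse of (2). □

**COROLLARY 1.** *If $g$ is convex, then for every continuously differentiable $f\in L_2(\mu)$,*
$$
\int|\nabla f|_a^2\,d\mu\ \ge\ \sum_\omega\omega\,\|\Pi_\omega f\|_0^2. \tag{8}
$$

PROOF. Given $Z_t$, the distribution of $Z_0$ is a convex perturbation of a Gaussian with covariance $I-e^{-2tA}\preceq2tA$. The variance inequality of Brascamp and Lieb (1976) therefore gives
$$
\|f\|_0^2-\|R_tf\|_t^2=E\operatorname{Var}(f(Z_0)\mid Z_t)\le2t\int|\nabla f|_a^2\,d\mu .
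$$
By (2), the left side is at least $\sum(1-e^{-2t\omega})\|\Pi_\omega f\|_0^2$. Divide by $2t$, let $t\to0$ and apply Fatou's lemma. □

REMARK. The case $a=(1,\dots,1)$ is (1). It implies the approximation bound
$$
\min_{\deg p<k}\int(f-p)^2\,d\mu\le\frac1k\int|\nabla f|^2\,d\mu ,
$$
with the Gaussian constant in every dimension. A related second-order Poincaré inequality, for functions with $\int\nabla f\,d\mu=0$, is due to Cordero-Erausquelin, Fradelizi and Maurey (2004).

## 3. The spectrum of a two-block Gibbs sampler

Consider the density
$$
\pi\propto\exp\Big[-\tfrac12x^tQx-g_1(x^{(1)})-g_2(x^{(2)})\Big],\qquad
Q=\begin{pmatrix}I_1&C\\ C^t&I_2\end{pmatrix},
$$
where $Q$ is positive definite and $C\ne0$. General diagonal blocks reduce to this form by a linear change of variables within each block. The sampler acts on functions of the first block by
$$
Lf=E\big[E[f(X^{(1)})\mid X^{(2)}]\ \big|\ X^{(1)}\big].
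$$
Let $1=\Gamma_1\ge\Gamma_2\ge\cdots$ be the max–min values of this nonnegative operator. They are its eigenvalues when $L$ is compact, and they do not change if the blocks are exchanged.

***Gaussian case.*** Let $1>c_1\ge\cdots\ge c_d>0$ be the nonzero singular values of $C$. After an orthogonal change of variables in each block, the interaction is $-\sum_{i\le d}c_ix_iy_i$. The other coordinates of a block are conditionally independent of the opposite block, given its $d$ interacting coordinates. They can therefore be integrated out without changing the nonzero spectrum. This preserves convexity or concavity of $g_1$ and $g_2$.

Take $a_i=-\log c_i$, and rescale the coordinates so that the Gaussian marginals are standard. The unperturbed pair $(X,Y)$ is then distributed as $(Z_0,Z_1)$ for the stationary process of Section 2. The perturbed pair has density proportional to $h_1(x)h_2(y)$ relative to it, where $h_i=e^{-g_i}$. We work with this reduced model.

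The Gaussian operator is $L_0=T_2$. Its eigenvalues are
$$
\Gamma_j^0=e^{-2\omega_j},
$$
which are the numbers $\prod_ic_i^{2\alpha_i}$ in decreasing order.

***One perturbed block.*** Suppose $g_2=0$. Then $X$ has distribution $\mu\propto h_1\gamma$, and $Y$ is obtained from $X$ by running $Z$ for unit time. So $L=R_1^*R_1$, and Theorem 1 with $t=1$ gives the following.

**THEOREM 2.** *Let $g_2=0$. If $g_1$ is convex, then*
$$
L\preceq e^{-2N},\qquad\text{and hence}\qquad\Gamma_j\le\Gamma_j^0\quad\text{for all }j .
$$
*Here $N$ is the degree operator of the distribution of $X$, and $e^{-2N}$ is unitarily equivalent to $L_0$. If $g_1$ is concave and $\pi$ has all moments finite, then $L\succeq e^{-2N}$ and $\Gamma_j\ge\Gamma_j^0$ for all $j$.*

The proximal sampler of Lee, Shen and Tian (2021) for a density proportional to $e^{-V}$ on $R^d$ is the two-block sampler for $\exp[-V(x)-|x-y|^2/2\eta]$.

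**COROLLARY 2.** *Suppose $V$ is twice differentiable and $0\prec\kappa_-I\preceq\nabla^2V\preceq\kappa_+I$. For every $\eta>0$ and $k\ge1$, the eigenvalues of the proximal sampler satisfy*
$$
(1+\eta\kappa_+)^{-k}\le\Gamma_j\le(1+\eta\kappa_-)^{-k}
\qquad\text{for}\quad\binom{d+k-1}{d}<j\le\binom{d+k}{d}.
$$
*The upper bound needs only the convexity of $V-\kappa_-|x|^2/2$.*

PROOF. For $V=\kappa|x|^2/2$, every $c_i^2$ equals $(1+\eta\kappa)^{-1}$. Apply Theorem 2 with $\kappa=\kappa_-$ and with $\kappa=\kappa_+$. □

As a second example, take probit regression with design matrix $W$ and prior $N(0,\Sigma)$. The sampler of Albert and Chib (1993) alternates between $\beta$ and latent variables $z$. Their joint density is the Gaussian density of $(\beta,W\beta+\text{standard normal noise})$, restricted to an orthant in $z$. This is a convex perturbation of one block. Here $c_i^2=s_i/(1+s_i)$, where the $s_i$ are the nonzero eigenvalues of $\Sigma W^tW$. Theorem 2 bounds every eigenvalue, and summing gives
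$$
\operatorname{tr}L\le\det(I+\Sigma W^tW)
$$
for every design, every prior covariance and every response vector.

***Two perturbed blocks.*** Give the monomial $x^\alpha y^\beta$ degree $a\cdot(\alpha+\beta)$, and put $\tau_i=2c_i/(1+c_i)$.

**THEOREM 3.** *Let $g_1$ and $g_2$ be convex.*

(i) *If $f(X)$ is orthogonal in $L_2(\pi)$ to all polynomials in $(X,Y)$ of degree less than $\omega$, then $\langle f,Lf\rangle\le e^{-2\omega}\|f\|^2$. In particular, $L$ is compact.*

(ii) *For every $k$,*
$$
\Gamma_1\Gamma_2\cdots\Gamma_k\le\Gamma_1^0\Gamma_2^0\cdots\Gamma_k^0. \tag{9}
$$

(iii) *If $r\le d$ and $\tau_r\ge\tau_1^2$, then $\Gamma_j\le\Gamma_j^0$ for $j\le r+1$.*

PROOF. Reweight the law of the stationary path $(Z_t)_{0\le t\le1}$ by $h_2(Z_0)h_1(Z_1)$, and normalize. Under the new law $Z$ is Markov and $(Z_1,Z_0)$ is distributed as $(X,Y)$. The conditional law of the path given its endpoints is still the Gaussian bridge. The distribution of $Z_t$ is
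$$
\nu_t\propto(T_th_2)(T_{1-t}h_1)\,\gamma ,
$$
which is a convex perturbation of $\gamma$. Let $N_t$ be its degree operator.

For bounded $f$ put $u_t=T_{1-t}(h_1f)/T_{1-t}h_1$, a smooth function of $(t,x)$ for $t<1$. Then
$$
u_t(Z_t)=E[f(Z_1)\mid Z_s,\ s\le t]
$$
is a bounded continuous martingale converging to $f(Z_1)$. The reweighting is absolutely continuous and does not change quadratic variation. So Itô's formula gives
$$
\|u_t\|_{\nu_t}^2=\|u_0\|_{\nu_0}^2+2\int_0^t\!\int|\nabla u_s|_a^2\,d\nu_s\,ds. \tag{10}
$$
The left side equals $\langle f,Lf\rangle$ at $t=0$ and $\|f\|^2$ at $t=1$.

(i) Bounded functions are dense in the given subspace, since it is closed and has finite codimension. So assume $f$ is bounded. Given the endpoints, the coordinates of $Z_t$ are independent normals with constant variances, and the $i$th mean is linear in $(X_i,Y_i)$. Thus, for $p\in\mathscr P_{<\omega}$, the function $E[p(Z_t)\mid X,Y]$ is a polynomial of degree less than $\omega$. Consequently
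$$
\int u_tp\,d\nu_t=E[f(X)p(Z_t)]=0 .
$$
By Corollary 1 for $\nu_t$ and (10), the derivative of $\|u_t\|_{\nu_t}^2$ is at least $2\omega\|u_t\|_{\nu_t}^2$. Integrate from 0 to 1. Compactness follows by letting $\omega\to\infty$.

(ii) Let $f^1,\dots,f^k$ be bounded and orthonormal. Let $G_t$ be the Gram matrix of $u_t^1,\dots,u_t^k$ in $L_2(\nu_t)$. Then $G_1=I$ and $G_0=(\langle f^i,Lf^j\rangle)$. By (10), $G_t$ is absolutely continuous and nondecreasing.

Suppose $\det G_0>0$. Let $e_1,\dots,e_k$ be an orthonormal basis of the span of the $u_t^j$. For almost every $t$,
$$
\frac d{dt}\log\det G_t=2\sum_{j\le k}\int|\nabla e_j|_a^2\,d\nu_t
\ge2\sum_{j\le k}\|N_t^{1/2}e_j\|_{\nu_t}^2\ge2\sum_{j\le k}\omega_j .
$$
The first inequality is Corollary 1, and the second is Ky Fan's minimum principle. Hence $\det G_0\le\Gamma_1^0\cdots\Gamma_k^0$, which also holds if $\det G_0=0$. The supremum of $\det G_0$ over bounded orthonormal families is $\Gamma_1\cdots\Gamma_k$.

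(iii) Put $S_i=(X_i+Y_i)/\sqrt{2+2c_i}$. By Prékopa's theorem the distribution of $S$ is a convex perturbation of $\gamma$. Given $(X,Y)$, the coordinates of $Z_{1/2}$ are independent $N(\sqrt{\tau_i}S_i,\,1-\tau_i)$. Apply Theorem 1 with $t=1$ and weights $-\frac12\log\tau_i$. It shows that the $j$th squared singular value of $F\mapsto E[F\mid Z_{1/2}]$ on $L_2(\pi)$ is at most the $j$th largest of the numbers $\prod\tau_i^{\alpha_i}$.

Let $\sigma_l=\Gamma_l^{1/2}$, and suppose $\sigma_j>0$. Choose orthonormal families $\varphi_l(X)$ and $\psi_l(Y)$, $l\le j$, with $E\varphi_l\psi_m=\sigma_l\delta_{lm}$. For $\varphi=\sum b_l\varphi_l$ and $\psi=\sum b_l\psi_l$,
$$
\|\varphi+\psi\|^2=2\sum b_l^2(1+\sigma_l),\qquad
\big\|E[\varphi+\psi\mid Z_{1/2}]\big\|^2\ge4E\varphi\psi=4\sum b_l^2\sigma_l .
$$
The inequality uses $(p+q)^2\ge4pq$ and the conditional independence of $X$ and $Y$ given $Z_{1/2}$.

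Hence $2\sigma_j/(1+\sigma_j)$ is at most the $j$th largest of the $\prod\tau_i^{\alpha_i}$. When $\tau_r\ge\tau_1^2$, the first $r+1$ of these are $1,\tau_1,\dots,\tau_r$. Therefore $\Gamma_j\le c_{j-1}^2\le\Gamma_j^0$ for $2\le j\le r+1$. □

Part (ii) is a continuous-time use of the product inequality for singular values of Horn (1950). It needs only the eigenvalue consequence of (8), whereas part (i) uses the polynomial spaces themselves.

**COROLLARY 3.** *If $g_1$ and $g_2$ are convex, then $\Gamma_j\le(\Gamma_j^0)^{1/2}$ for all $j$, and for every $s>0$,*
$$
\operatorname{tr}L^s\le\det\big(I_1-(CC^t)^s\big)^{-1}.
$$
*Consequently, if $\pi_1$ is the marginal of the first block, then for all $m\ge1$,*
$$
\int\chi^2\big(L^m(x,\cdot)\,\big|\,\pi_1\big)\,\pi_1(dx)\le\det\big(I_1-(CC^t)^{2m}\big)^{-1}-1 .
$$
*The last two bounds are equalities for the Gaussian.*

PROOF. By the majorization lemma of Weyl (1949), (9) implies
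$$
\sum_j\Gamma_j^s\le\sum_j(\Gamma_j^0)^s=\prod_i(1-c_i^{2s})^{-1}.
$$
The averaged $\chi^2$ divergence equals $\operatorname{tr}L^{2m}-1$.

For the first claim, let $j\ge2$. By (9), $\Gamma_j\le e^{-2\bar\omega}$, where $\bar\omega$ is the mean of $\omega_2,\dots,\omega_j$. Group the corresponding multi-indices according to $(\alpha_2,\dots,\alpha_d)$. In each group the degrees form an arithmetic progression with step $a_1=\min a_i$. Its first term is at least $a_1$, and its last term is at least $\omega_j-a_1$. So every group has mean at least $\omega_j/2$, and $\bar\omega\ge\omega_j/2$. □

REMARK. Suppose $g_1$ and $g_2$ are convex and even. An even function of mean zero is then orthogonal to all affine functions. Part (i), with $\omega=2a_1$, shows that $L$ has norm at most $c_1^4$ on such functions, compared with the bound $c_1^2$ on all functions of mean zero.

## 4. Rates for the random sweep strategy

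Let $Q\ne I$ be a positive definite $n\times n$ matrix with unit diagonal and smallest eigenvalue $\lambda_m$. Put $\theta=1-\lambda_m\in(0,1)$. For convex functions $g_i$ let
$$
\pi\propto e^{-V},\qquad V(x)=\tfrac12x^tQx+\sum_ig_i(x_i).
$$
Let $P_i$ be conditional expectation given all coordinates except the $i$th, so that $L_{\rm ran}=n^{-1}\sum P_i$. Define
$$
G=n(I-L_{\rm ran})=\sum_i(I-P_i).
$$
This operator is not compact, so we work with its min–max values $0=\varepsilon_1\le\varepsilon_2\le\cdots$. The gap of $L_{\rm ran}$ is $\varepsilon_2/n$, and the numbers $1/\varepsilon_j$ are relaxation times measured in sweeps. Write $\varepsilon_j^0$ for the Gaussian values.

Use the coordinates of $Q^{1/2}x$ in an orthonormal eigenbasis of $Q$, and let $a$ be the list of eigenvalues of $Q$. In these coordinates $\pi$ is a convex perturbation of $\gamma$, and $|\nabla f|_a^2$ is the original $|\nabla f|^2$. Let $N$ be the degree operator of $\pi$. Its eigenvalues $\omega_j$ are the nonnegative integer combinations of the eigenvalues of $Q$.

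**THEOREM 4.** *For all convex $g_1,\dots,g_n$,*
$$
G\succeq N(N+\theta)^{-1}. \tag{12}
$$
*Consequently, for every $j$,*
$$
\varepsilon_j\ge\frac{\omega_j}{\omega_j+\theta}\ge\frac{\varepsilon_j^0}{\varepsilon_j^0+\theta}\ge\frac{\varepsilon_j^0}2 .
$$

PROOF. Assume the $g_i$ are regular; the Appendix gives the general case. In the original coordinates put $D^{(i)}=-\partial_i^2+\partial_iV\,\partial_i$ and $D=\sum D^{(i)}$. For $w$ smooth with compact support and $i\ne j$, integration by parts gives
$$
\langle D^{(i)}w,D^{(j)}w\rangle=\int\big[(\partial_{ij}w)^2+Q_{ij}\,\partial_iw\,\partial_jw\big]\,d\pi .
$$
This is the identity behind the spectral gap criterion of Helffer (1998); see also Ledoux (2001). Since $Q-I\succeq-\theta I$, summing over $i\ne j$ gives
$$
\sum_i\|D^{(i)}w\|^2\le\|Dw\|^2+\theta\langle w,Dw\rangle .
$$
We have $P_iD^{(i)}w=0$. So for $f\in L_2(\pi)$,
$$
\langle f,Dw\rangle^2=\Big(\sum_i\langle f-P_if,D^{(i)}w\rangle\Big)^2
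\le\langle f,Gf\rangle\big(\|Dw\|^2+\theta\langle w,Dw\rangle\big).
$$

The operator $D$ is essentially self-adjoint on smooth functions of compact support [Bakry, Gentil and Ledoux (2014), Section 3.2]. The last inequality therefore holds for all $w$ in its domain. Take $w=(D+\theta)^{-1}f$. Both $\langle f,Dw\rangle$ and the final bracket then equal $\langle f,D(D+\theta)^{-1}f\rangle$, so
$$
G\succeq I-\theta(D+\theta)^{-1}.
$$
Corollary 1 gives $D\succeq N$ as closed forms. Hence $(D+\theta)^{-1}\preceq(N+\theta)^{-1}$, which proves (12). The first bound on $\varepsilon_j$ follows by the min–max principle.

For the Gaussian every conditional variance is 1. The one-dimensional Poincaré inequality gives $G\preceq D=N$ in that case, so $\varepsilon_j^0\le\omega_j$. Finally, $\langle f,Gf\rangle\le\|f\|^2$ on the infinite dimensional space of functions of $x_1$, so $\varepsilon_j^0\le1$. □

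REMARK. For $j=2$ the first bound is $\varepsilon_2\ge\lambda_m$. This is the known bound of Ascolani, Lavenant and Zanella (2024), and it is attained by the Gaussian [Amit (1996), Theorem 1].

Inequality (12) also locates the slow modes. Polynomials of degree less than $\delta$ involve only the eigendirections of $Q$ with eigenvalue less than $\delta$. On the orthogonal complement of these polynomials,
$$
\langle f,Gf\rangle\ge\frac{\delta}{\delta+\theta}\|f\|^2,
$$
however small $\lambda_m$ is and whatever the convex perturbation.

## APPENDIX

***Regular perturbations.*** Let $g$ be regular with Lipschitz constant $\ell$. Then $|\partial^\alpha h|\le C_\alpha h$ for every $\alpha$. Mehler's formula gives
$$
R_tf(x)=\frac{E[f(W)h(W)]}{E\,h(W)},\qquad W=e^{-tA}x+(I-e^{-2tA})^{1/2}\xi ,
$$
with $\xi$ standard normal. Moreover $h(W)/Eh(W)\le Ce^{\ell|\xi|}$.

It follows that, uniformly in $t\ge0$:

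- the derivatives of $g_t$ of each order $\ge1$ are bounded;
- $h_t(x)\le Ce^{\ell|x|}$;
- for a polynomial $f$, the function $R_tf$ and each of its derivatives grow at most polynomially.

These bounds justify the differentiations and integrations by parts in Lemma 1. They also give the continuity of $U$ up to the imaginary axis.

***Removing regularity.*** Let $g$ be convex. For large $m$, the function $\inf_y\{g(y)+m|x-y|\}$ is convex and $m$-Lipschitz, and it increases to $g$ as $m\to\infty$. Mollify it at scale $m^{-2}$ to obtain a regular convex function $g^{(m)}$. Then $e^{-g^{(m)}}\to e^{-g}$ pointwise, and $e^{-g^{(m)}}\le Ce^{C|x|}$ uniformly in $m$.

All moments of the normalized measures converge. The limiting Gram matrix of any finite set of monomials is nonsingular. So for each polynomial $p$, the polynomials $\Pi_\omega p$ converge coefficientwise, and only finitely many of them are nonzero.

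For a polynomial $p$, inequality (2) is equivalent to
$$
\sum_\omega(1-e^{-2t\omega})\|\Pi_\omega p\|_0^2\le E\big(p(Z_0)-w(Z_t)\big)^2
\quad\text{for all bounded measurable }w .
$$
For fixed $w$ both sides converge. This proves (2) for polynomials, and density gives it for all $f$.

The same argument proves (12). Regularize each $g_i$ separately, and use
$$
\langle p,Gp\rangle=\sum_i\inf_w\int(p-w)^2\,d\pi ,
$$
where the $i$th infimum is over bounded functions not depending on $x_i$.

If $g$ is concave, regularize $-g$ in the same way. The approximating densities are dominated by a constant multiple of $e^{-g}$, so the moments again converge. Inequality (7) involves only finitely many moments and passes to the limit. The duality argument following (7) did not use regularity. This completes the proofs of Theorems 1 and 4. □
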